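# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR MARGINAL GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Marginal Gibbs samplers often mix best when the prior distribution on the working parameter is improper. The main theorem of van Dyk (2010) justifies such samplers as limits of samplers with proper working priors. It concerns a working parameter that is a priori independent of the other unknowns, transforms only the first block, and is redrawn in the first step. It assumes that the conditional distributions converge to proper limits, and that the output of the limiting sampler is invariant to the first draw of the working parameter. We show that the theorem is false if the convergence is pointwise, as it is in the published proof. With convergence in probability, we prove it for any number of steps from a single telescoping identity. The same identity gives a total variation bound and the stationarity of the target distribution. For location and log-scale working parameters with a flat limiting prior and proper conditional distributions, both hypotheses hold whenever the proper priors are asymptotically translation invariant.

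*Key words and phrases:* Convergence in probability, Gibbs sampler, improper prior, marginal data augmentation, stationary distribution, working parameters.

## 1. Improper Working Priors in MCMC

A Gibbs sampler for a posterior distribution $\pi(\psi)=p(\psi\mid Y)$ can often be accelerated by running it on the larger model

$$p(\psi,\alpha\mid Y)=\pi(\psi)\,p(\alpha), \tag{1.1}$$

after a change of variable that ties the working parameter $\alpha$ to part of $\psi$. Diffuse choices of $p(\alpha)$ tend to give faster chains. When $p(\alpha)$ is improper, however, so is (1.1), and the usual argument that a Gibbs sampler preserves its target is lost.

For two-step samplers this problem was taken up by Meng and van Dyk (1999), Liu and Wu (1999), and van Dyk and Meng (2001). One approach uses group structure to verify stationarity directly; see Liu and Wu (1999), Liu and Sabatti (2000), and Hobert and Marchev (2008). Another identifies the sampler as a limit of samplers with proper working priors. Theorem 2 of van Dyk (2010), with its Corollary 3, carries the second approach to multi-step samplers and needs no group. The proof there, the only one we know of, uses changes of variable and Fatou's lemma, separately for the two statements. A further lemma and corollary then give stationarity.

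We replace this chain of arguments with one identity. Doing so requires a correction. The published statement assumes that certain conditional distributions converge, without naming a mode of convergence, and the published proof uses pointwise convergence. **Under the pointwise reading the theorem is false, so we do not prove that version.** We prove it, in the setting of van Dyk (2010) and with all of its conclusions, when the convergence is in probability.

The distinction between these two modes is due to Stone (1965, 1970), who used it to study posterior distributions under improper priors; see also Wallstrom (2007). Our counterexample places an example of Stone (1976), in the form given by Wallstrom, inside a Gibbs sampler. Telescoping a product of kernels is a standard device in Markov chain perturbation theory (e.g., Mitrophanov (2005)). Transferring stationarity from the approximating chains is the strategy of Liu and Wu (1999), and a related averaging argument for posterior distributions appears in Druilhet and Saint Loubert Bié (2026).

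Section 2 describes the samplers, the published theorem, and the counterexample. Section 3 states the corrected theorem, examines the necessity of its convergence hypothesis, and verifies the hypotheses for location and scale parameters. Section 4 contains some closing remarks. The proofs are in the Appendix, and the proof of the theorem is Appendix A.1 alone.

## 2. Background

### 2.1. Partially marginalized Gibbs samplers

We work throughout in the setting of van Dyk (2010, Section 4.2). The target $\pi$ is a proper density for $\psi=(\psi_1,\ldots,\psi_P)$, and $\psi_{-1}=(\psi_2,\ldots,\psi_P)$. The working parameter is a priori independent of $\psi$ and acts on the first block only, through $\tilde\psi_1=\mathcal D_\alpha(\psi_1)$. Each $\mathcal D_\alpha$ is invertible and differentiable, and $\mathcal D_{a_0}$ is the identity. For $p\ge2$, a subvector $\alpha_{(p)}$ of $\alpha$, possibly empty, is updated along with $\psi_p$.

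Let $p_1,p_2,\ldots$ be proper working priors. Starting from $\psi'$, one iteration of *sampler $m$* is as follows.

**Step 1:** Independently draw $\psi_1\sim\pi(\psi_1\mid\psi'_{-1})$ and $\alpha\sim p_m$. Set $\tilde\psi_1=\mathcal D_\alpha(\psi_1)$.

**Step $p$** ($p=2,\ldots,P$): Draw $(\psi_p,\alpha_{(p)})$ from its conditional distribution under $\pi(\psi)p_m(\alpha)$, given $\tilde\psi_1$ and the remaining components of $\psi_{-1}$ and $\alpha$. Set $\psi_1=\mathcal D_\alpha^{-1}(\tilde\psi_1)$.

We record the state as $w=(\psi,\alpha)$ and write $S_{m,p}(w,\cdot)$ for the transition kernel of Step $p$. We also fix an improper prior $p_\infty$ under which the conditional distributions in Steps 2 to $P$ are proper. These define kernels $S_{\infty,p}$.

The *output* of an iteration, $\xi$, is either $\psi_{-1}$ or all of $\psi$. We treat the two cases together, and write $\pi_\xi$ for the distribution of $\xi$ under $\pi$. Let $K_m(\psi',\cdot)$ be the distribution of the output of sampler $m$. For $m\le\infty$, let $K_m^a(\psi',\cdot)$ be its distribution when Step 1 sets $\alpha=a$ instead of drawing it. These kernels depend on $\psi'$ only through $\psi'_{-1}$, so each defines a Markov chain for $\xi$.

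The sampler used in practice has kernel

$$K=K_\infty^{a_0}.$$

It resets $\alpha$ to $a_0$ in Step 1 and uses the improper prior afterwards. We call it the *reset sampler*.

### 2.2. The published limit theorem

In this notation, the conditions of van Dyk (2010) are the following.

**(i)** For $p=2,\ldots,P$, the conditional distribution in Step $p$ under $p_m$ converges to the one under $p_\infty$.

**(ii)** If Steps 2 to $P$ are run under $p_\infty$ from $\tilde\psi_1=\mathcal D_a(\psi_1)$ and $\psi'_{-1}$, the distribution of the resulting $\psi_{-1}$ does not depend on $a$.

**(iii)** With $\xi=\psi$, the kernel $K_\infty^a$ does not depend on $a$.

Assuming $\alpha_{(2)}=\alpha$, his Theorem 2 asserts that (i) and (ii) imply $K_m\to K$ for $\xi=\psi_{-1}$. His Corollary 3 asserts that (i) and (iii) imply the same for $\xi=\psi$. By his Corollary 1, $\pi_\xi$ is then stationary for $K$.

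The argument at his equations (C.6) and (C.7) takes the limit of $K_m^a$ with $a$ fixed. The kernel of interest is the average $K_m=\int K_m^a\,p_m(a)\,da$. Since the mass of $p_m$ escapes to infinity, limits at fixed $a$ do not determine the limit of this average.

### 2.3. Motivating example: a drifting working prior

*Gaussian Example.* Let $(\psi_1,\psi_2)$ be bivariate normal with zero means, unit variances, and correlation $\varrho\in(-1,1)$. Take $\mathcal D_\alpha(\psi_1)=\psi_1+\alpha$ and $\alpha_{(2)}=\alpha$. For a constant $c$, set

$$p_m=\mathrm N(cm,\,m),\qquad p_\infty(\alpha)=e^{c\alpha}.$$

Given $\tilde\psi_1=z$, Step 2 of sampler $m$ amounts to drawing

$$\psi_1\sim \mathrm N\Big(\frac{z-cm}{m+1},\ \frac m{m+1}\Big),\qquad \psi_2\mid\psi_1\sim \mathrm N(\varrho\psi_1,\,1-\varrho^2), \tag{2.1}$$

and setting $\alpha=z-\psi_1$.

Under $p_\infty$, the density of $\psi_1$ given $z$ is proportional to $\exp\{-\psi_1^2/2+c(z-\psi_1)\}$, so the first distribution in (2.1) is replaced by $\mathrm N(-c,1)$. This is the limit of the first distribution in (2.1) for every fixed $z$, so (i) holds pointwise. It is also free of $z$, so (ii) and (iii) hold. For $\xi=\psi_2$ the reset sampler therefore has

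$$K(\psi',\cdot)=\mathrm N(-c\varrho,\,1).$$

In sampler $m$, however, Step 1 gives $z-cm\sim\mathrm N(\varrho\psi_2',\,1-\varrho^2+m)$. Substituting in (2.1), with $r_m=\varrho^2/(m+1)$,

$$K_m(\psi',\cdot)=\mathrm N(r_m\psi_2',\,1-r_m^2)\ \longrightarrow\ \mathrm N(0,1).$$

If $c\varrho\neq0$, then $K$ is not the limit of $K_m$, and the target $\mathrm N(0,1)$ is not stationary for $K$. Thus both published statements fail under the pointwise reading. It was already known that an improper working prior can shift the stationary distribution (van Dyk (2010, Appendix B)). The example shows that pointwise convergence and invariance do not prevent this.

## 3. Theoretical Results

### 3.1. The limiting kernel

In the example, the two conditional distributions are close for fixed $z$, but the sampler visits values of $z$ near $cm$. We therefore compare them at the states that the sampler visits.

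Write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and let

$$d_{m,p}(w)=\|S_{m,p}(w,\cdot)-S_{\infty,p}(w,\cdot)\|.$$

This is the total variation distance between the two conditional distributions in (i). Let $W_{m,p}$ be the state of sampler $m$ just before Step $p$, in an iteration started at $\psi'$, and set

$$\varepsilon_{m,p}(\psi')=\mathrm E\,d_{m,p}(W_{m,p}).$$

Our conditions are as follows.

**(C)** *Convergence at $\psi'$.* For $p=2,\ldots,P$, $d_{m,p}(W_{m,p})\to0$ in probability. Equivalently, $\varepsilon_{m,p}(\psi')\to0$.

**(I)** *Invariance.* $K_\infty^a=K$ for every $a$.

Condition (C) is (i) read as convergence in probability. For $\xi=\psi$, condition (I) is (iii). For $\xi=\psi_{-1}$, it follows from (ii) by averaging over the draw of $\psi_1$ in Step 1.

**Theorem 1.** *In the setting of Section 2.1, let $\xi$ be $\psi_{-1}$ or $\psi$, and assume (I). Then for every $m$ and $\psi'$,*

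$$\|K_m(\psi',\cdot)-K(\psi',\cdot)\|\le\sum_{p=2}^P\varepsilon_{m,p}(\psi'). \tag{3.1}$$

*In particular, $K_m(\psi',\cdot)\to K(\psi',\cdot)$ in total variation wherever (C) holds. If (C) holds at $\pi$-almost every $\psi'$, then $\pi_\xi$ is stationary for $K$.*

The two choices of $\xi$ give the corrected forms of Theorem 2 and Corollary 3 of van Dyk (2010), and the restriction $\alpha_{(2)}=\alpha$ is not needed. His Corollary 2 concerns an iteration with output $\psi_{-1}$ followed by a draw from $\pi(\psi_1\mid\psi_{-1})$. The theorem extends to that sampler, since the extra draw does not increase total variation distance and carries $\pi(\psi_{-1})$ to $\pi(\psi)$.

The same proof recovers the part of the published argument that is valid under the pointwise reading.

**Corollary 1.** *Assume (I), and suppose that the conditional densities in (i) converge pointwise. Then $K_m^a(\psi',\cdot)\to K(\psi',\cdot)$ in total variation for every fixed $a$ and $\psi'$.*

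*Gaussian Example.* Under sampler $m$, the mean $(z-cm)/(m+1)$ in (2.1) tends to zero in probability. Hence $\varepsilon_{m,2}(\psi')\to\|\mathrm N(0,1)-\mathrm N(-c,1)\|$, and (C) holds exactly when $c=0$.

### 3.2. The need for convergence in probability

We next give two senses in which convergence in probability is necessary. Define the *hybrid run* to be Step 1 of sampler $m$ followed by Steps 2 to $P$ under $p_\infty$. Under (I), it is an implementation of the reset sampler.

**Proposition 1.**

**(a)** *Let $\tau_m(\psi')$ be the total variation distance between sampler $m$ and the hybrid run, for the joint distribution of the states after Steps $1,\ldots,P$. Then*

$$\tfrac12\max_p\varepsilon_{m,p}(\psi')\le\tau_m(\psi')\le\sum_p\varepsilon_{m,p}(\psi').$$

**(b)** *Suppose that $P=2$, $\alpha_{(2)}=\alpha$, (ii) holds, and the reset sampler with output $\psi$ preserves $\pi$. For a bounded measurable function $f$ of $\psi_2$ and $m\le\infty$, let $f_m(z)$ be the mean of $f$ in Step 2 under $p_m$, given $\tilde\psi_1=z$. If $Z=\mathcal D_\alpha(\psi_1)$ with $(\psi,\alpha)\sim\pi\times p_m$, then*

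$$\mathrm E\{f_m(Z)-f_\infty(Z)\}^2=\int f\,(K_mf-Kf)\,d\pi. \tag{3.2}$$

By (a), condition (C) is necessary and sufficient for the two runs to agree asymptotically in all of their draws. Part (b) concerns only the output of a two-step sampler satisfying (ii). If $K_m\to K$ in total variation and the reset sampler preserves $\pi$, the right side of (3.2) tends to zero. The conditional expectations in Step 2 must then converge in probability.

### 3.3. Location and scale working parameters

For the most common working parameters, both conditions can be checked once for all targets. Location transformations satisfy $\mathcal D_{a+b}=\mathcal D_a\circ\mathcal D_b$, as do scale transformations written in the form $\mathcal D_a(x)=e^ax$. Define

$$\eta_m(t)=\int|p_m(a+t)-p_m(a)|\,da.$$

The requirement $\eta_m(t)\to0$ is the asymptotic invariance used by Stone (1970).

**Proposition 2.** *In the setting of Section 2.1, suppose that $\alpha\in\mathbb R^J$, $\mathcal D_{a+b}=\mathcal D_a\circ\mathcal D_b$, $a_0=0$, and $p_\infty\equiv1$. Let $\gamma_p$ be the value of $\alpha$ after Step $p$ of the reset sampler started at $\psi'$. Then (I) holds for both choices of $\xi$, and*

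$$\|K_m(\psi',\cdot)-K(\psi',\cdot)\|\le\sum_{p=2}^P\mathrm E\,\eta_m(\gamma_p). \tag{3.3}$$

*If $\eta_m(t)\to0$ for every $t$, then (C) holds at every $\psi'$.*

For example, let $p_m(a)=m^{-J}h(a/m)$ for any density $h$. Then $\eta_m(t)=\int|h(u+t/m)-h(u)|\,du\to0$, by continuity of translation in $L^1$. Under the assumptions of Proposition 2, the reset sampler is thus the limit of these samplers, and it preserves $\pi$. Its stationarity is familiar from the group arguments cited in Section 1.

This covers the logistic mixed model of van Dyk (2010, Section 4.3), provided that the conditional distributions under the flat prior are proper. In cycle $k$ of that sampler, $\psi_1$ is the vector of $k$th random effects and $\psi_2=(\beta_k,\tau_k^2)$. The map $\mathcal D_a$ adds $a$ to each component of $\psi_1$, and the proper working priors are centered normal distributions with growing variance. No further calculation specific to the model is needed.

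### 3.4. Optional steps

Recording the state on the original scale also shortens the proof of the other theorem of van Dyk (2010), his Theorem 1. It needs no correction. Here Step 1 does not draw $\alpha$.

**Proposition 3.** *Suppose that $\psi$ and $\alpha$ are a priori independent, only $\psi_1$ is transformed, and Steps 1 to $P$ all condition on $\alpha$. Let these steps be followed by any updates of $\alpha$ that hold $(\tilde\psi_1,\psi_{-1})$ fixed. Then $\psi_{-1}$ has the same transition kernel as in the ordinary Gibbs sampler for $\pi$.*

## 4. Concluding Remarks

The two hypotheses have separate roles. Invariance lets the reset sampler use the same first step as sampler $m$. Convergence in probability then makes the remaining steps nearly the same. The argument uses no Jacobians, and never treats the improper joint distribution as a probability distribution.

Theorem 1 concerns one iteration and stationarity, so irreducibility and aperiodicity must still be checked in applications. Also, (C) is not necessary for $K_m\to K$ in every case. In the Gaussian example with $\varrho=0$ and $\xi=\psi_2$, the kernels agree for every $c$, because the error in $\psi_1$ never reaches the output.

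## Appendix A. Proofs

### A.1. Proof of Theorem 1

Fix $\psi'$, and let $\nu_m$ be the distribution of the state after Step 1 of sampler $m$. For $m\le\infty$, put $T_m=S_{m,2}\cdots S_{m,P}$. The $\xi$-marginal of $\nu_mT_m$ is $K_m(\psi',\cdot)$. The $\xi$-marginal of $\nu_mT_\infty$ is $\int K^a_\infty(\psi',\cdot)\,p_m(a)\,da$, which equals $K(\psi',\cdot)$ by (I). Changing one step at a time gives

$$\nu_mT_m-\nu_mT_\infty=\sum_{p=2}^P\big(\nu_mS_{m,2}\cdots S_{m,p-1}\big)\big(S_{m,p}-S_{\infty,p}\big)\big(S_{\infty,p+1}\cdots S_{\infty,P}\big). \tag{A.1}$$

In term $p$, the first factor is the distribution of $W_{m,p}$, and the last is a Markov kernel, which does not increase total variation distance. The term therefore has norm at most $\mathrm E\,d_{m,p}(W_{m,p})$. This proves (3.1).

Now draw $\psi'$ from $\pi$. After Step 1 the state has the proper distribution $\pi\times p_m$. Every later step of sampler $m$ is a Gibbs update of this distribution and preserves it, so $\pi K_m=\pi_\xi$. Hence

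$$\|\pi K-\pi_\xi\|\le\int\|K(\psi',\cdot)-K_m(\psi',\cdot)\|\,\pi(d\psi')\longrightarrow0,$$

by (3.1) and bounded convergence. The left side does not depend on $m$, so it is zero. ∎

### A.2. Proof of Corollary 1

Identity (A.1) holds for any initial distribution in place of $\nu_m$. It also holds with the kernels $S_{m,q}$ and $S_{\infty,q}$ interchanged. In that form, $d_{m,p}$ is averaged over the state reached by running Steps 2 to $p-1$ under $p_\infty$.

Apply this form to the initial distribution given by Step 1 with $\alpha=a$. The averaging distributions are then free of $m$. By Scheffé's lemma, $d_{m,p}(w)\to0$ for each $w$. Bounded convergence gives $K_m^a(\psi',\cdot)\to K_\infty^a(\psi',\cdot)=K(\psi',\cdot)$. ∎

### A.3. Proof of Proposition 1

For the upper bound in (a), apply (A.1) to the kernels that append each new state to the list of earlier ones.

For the lower bound, let $\lambda$ and $\bar\lambda$ be the distributions of the state before Step $p$ in sampler $m$ and in the hybrid run. Write $\lambda\otimes S$ for the joint distribution of a draw from $\lambda$ and its successor under $S$. Then

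$$\varepsilon_{m,p}=\|\lambda\otimes S_{m,p}-\lambda\otimes S_{\infty,p}\|\le\|\lambda\otimes S_{m,p}-\bar\lambda\otimes S_{\infty,p}\|+\|\bar\lambda-\lambda\|\le2\tau_m.$$

For (b), we have $f_m(Z)=\mathrm E\{f(\psi_2)\mid Z\}$, and (ii) gives $f_\infty(Z)=f_\infty(\psi_1)$. Therefore

$$\mathrm E\,f_m(Z)^2=\mathrm E\,f(\psi_2)f_m(Z)=\int f\,K_mf\,d\pi,$$

$$\mathrm E\,f_m(Z)f_\infty(Z)=\mathrm E\,f(\psi_2)f_\infty(\psi_1)=\int f\,Kf\,d\pi.$$

Next run the reset sampler from $\pi$. Let $X$ be its draw in Step 1 and $(\psi^+,\alpha^+)$ its final state. Then $X$ is distributed as $\psi_1$, and $\psi^+\sim\pi$ by assumption. Since $X=\mathcal D_{\alpha^+}(\psi_1^+)$, condition (ii) gives $f_\infty(X)=f_\infty(\psi_1^+)$. Also $f_\infty(X)=\mathrm E\{f(\psi_2^+)\mid X\}$. Thus

$$\mathrm E\,f_\infty(Z)^2=\mathrm E\,f_\infty(X)^2=\mathrm E\,f(\psi_2^+)f_\infty(\psi_1^+)=\int f\,Kf\,d\pi.$$

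Expanding the square yields (3.2). ∎

### A.4. Proof of Proposition 2

Let $j_b(x)$ be the absolute Jacobian determinant of $\mathcal D_b$ at $x$, or 1 if $\psi_1$ is discrete. From the state $(\psi,a)$, Step $p$ moves to $(\psi^+,a+\delta)$, where $\delta$ vanishes outside the coordinates of $\alpha_{(p)}$ and $\psi_1^+=\mathcal D_{-\delta}(\psi_1)$. The density of $(\psi_p^+,\delta)$ is proportional to

$$\pi(\psi^+)\,j_{-a-\delta}\{\mathcal D_a(\psi_1)\}\,p_m(a+\delta)\ \propto\ \pi(\psi^+)\,j_{-\delta}(\psi_1)\,p_m(a+\delta), \tag{A.2}$$

because $j_{-a-\delta}\{\mathcal D_a(\psi_1)\}\,j_a(\psi_1)=j_{-\delta}(\psi_1)$ by the chain rule.

For $m=\infty$, the right side of (A.2) is free of $a$. So if the reset sampler passes through states $(\Psi_p,\gamma_p)$, the run under $p_\infty$ that begins with $\alpha=a$ can be realized as $(\Psi_p,a+\gamma_p)$. This proves (I).

By (A.2), $S_{m,p}$ is $S_{\infty,p}$ reweighted by the value of $p_m$ at the new $\alpha$. Suppose in general that a distribution is reweighted by $r\ge0$, with mean $\bar r$, and moves a total variation distance $d$. For any constant $b\ge0$,

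$$b\,d=\tfrac12\mathrm E\,|b\,r/\bar r-b|\le\tfrac12\big(|b-\bar r|+\mathrm E|r-b|\big)\le\mathrm E|r-b|. \tag{A.3}$$

If $\bar r$ is $0$ or $\infty$, then $b\,d\le\mathrm E|r-b|$ holds however the step is defined, since $d\le1$.

Let $\bar\varepsilon_{m,p}$ be the mean of $d_{m,p}$ just before Step $p$ of the hybrid run. Apply (A.3) conditionally on $(\Psi_{p-1},\gamma_{p-1})$, with $b=p_m(a)$ and $r=p_m(a+\gamma_p)$. Integrating over $a$ gives

$$\bar\varepsilon_{m,p}=\mathrm E\int p_m(a)\,d_{m,p}(\Psi_{p-1},a+\gamma_{p-1})\,da\le\mathrm E\,\eta_m(\gamma_p).$$

The interchanged form of (A.1) gives (3.1) with $\bar\varepsilon_{m,p}$ in place of $\varepsilon_{m,p}$, and (3.3) follows.

Finally, the same identity, stopped before Step $p$, shows that the two runs reach that step with distributions at distance at most $\sum_{q<p}\bar\varepsilon_{m,q}$. Hence $\varepsilon_{m,p}\le\sum_{q\le p}\bar\varepsilon_{m,q}$. If $\eta_m\to0$ pointwise, this bound tends to zero by bounded convergence, since $\eta_m\le2$. ∎

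### A.5. Proof of Proposition 3

Given $\alpha$, conditioning on $\tilde\psi_1$ is the same as conditioning on $\psi_1$, and $\psi$ has distribution $\pi$. On the original scale, Steps 1 to $P$ are therefore the ordinary Gibbs steps, whatever the value of $\alpha$. The later updates change only $\alpha$ and $\psi_1$, and the next Step 1 discards $\psi_1$. ∎
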